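\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{A queueing system with on-demand servers:\\ local stability of fluid limits implies global stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Markov model of Nguyen and Stolyar for a service system whose agents are invited on demand and may return after a service, and in which both customers and agents may abandon. Invitations follow the stylized queue-length-based feedback scheme, which can withdraw pending invitations. The fluid limits obey a three-dimensional switched linear system with a reflecting boundary. Nguyen and Stolyar conjectured that stability without the boundary (local stability) implies stability with it (global stability).

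We prove this conjecture for all parameter values, including those for which one of the two linear regimes is unstable. We also obtain an exact stability criterion in terms of a planar return map, and an explicit sufficient condition, which proves their second conjecture, on large feedback gains. Finally, for an integer gain, we show that local stability implies that the stochastic system has a unique stationary distribution at all large arrival rates, and that its stationary queue lengths, divided by the square root of the arrival rate, are tight.
\end{abstract}

\section{Introduction}

Suppose that a service system has no permanent staff. It invites servers, called \emph{agents}, who show up after random delays. Too few invitations make customers wait, and too many make agents wait. The feedback scheme of \cite{patent} adjusts the number of pending invitations using only the difference between the two queue lengths and the changes in that difference. The basic question is for which parameters this keeps both queues small.

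Pang and Stolyar \cite{PS} studied a stylized version of the scheme in the case where agents never return and nobody abandons. The fluid model is then planar, and linear away from the boundary at which no invitations are pending. Assuming that its eigenvalues are real and distinct, they proved global fluid stability and positive recurrence, and outlined a proof of diffusion-scale tightness. Nguyen and Stolyar added returning agents \cite{NS1} and abandonment \cite{NS}. The fluid model becomes three-dimensional and switches between two linear regimes, according to which queue is non-empty. Using common quadratic Lyapunov functions, they found sufficient conditions for \emph{local stability}, which means stability with the boundary removed. On the basis of simulations they conjectured that local stability always implies global stability \cite[Conjecture 1]{NS} (see also \cite{NS1}), and in particular that a large feedback gain gives global stability \cite[Conjecture 2]{NS}.

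The \textbf{main result} of this paper (Theorem \ref{main}) proves the first conjecture, and hence the second, with no restriction on the parameters. Theorem \ref{stoch} transfers the conclusion to the stochastic system under the stylized scheme with an integer gain: wherever the fluid model is locally stable, the stationary queue lengths are tight on the diffusion scale.

The conjecture does not follow from general principles. In three dimensions, two stable linear regimes joined continuously can form an unstable system \cite{CFPT2}, and a locally stable equilibrium of a continuous piecewise linear system can coexist with an attracting cycle \cite{Sabau}. There are also two difficulties specific to this model. First, it can be locally stable when the regime with waiting customers is unstable (Corollary \ref{beyond}), and then there is no common quadratic Lyapunov function. Second, reflection can amplify an oscillation if it acts while the agent queue is still growing.

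Our proof follows a trajectory from one cycle to the next. An exact formula shows when reflection is harmless (Lemma \ref{push}), and we prove that it eventually acts only at such times (Lemmas \ref{nubound} and \ref{late}). When one regime is unstable, we establish a dichotomy for the return map of the system without the boundary. Either this map has a non-decaying invariant ray, or it contracts a weighted maximum norm (Lemma \ref{dich}). Reflection does not increase that norm.

Return maps and invariant cones for systems without a boundary are developed in \cite{CFPT1,CFPT2}. Proposition \ref{zeros} is in the spirit of the description of half-maps by differential equations in \cite{CF}, and the quadratic form (\ref{V}) is of a type classical for third-order equations \cite{RSC}. The proof of Theorem \ref{stoch} uses a sampled chain, as in \cite{PS}, with state-dependent sampling times, as in \cite{MT}.

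\medskip\noindent\textbf{Paper organization.} Section \ref{background} collects background facts, and Section \ref{model} defines the model. The results are stated in Section \ref{results} and proved in Sections \ref{proof1} and \ref{proof2}. Section \ref{discussion} lists open questions.

\medskip\noindent\textbf{Basic notation.} We put $y^+=\max\{y,0\}$ and $y^-=\max\{-y,0\}$. The norm $\|\cdot\|$ is the $\ell^1$ norm, and inequalities between vectors are componentwise. Differential equations for locally Lipschitz functions hold almost everywhere. The letters $C$ and $c_0$ denote positive constants, which may change from line to line and never depend on the scaling parameter $r$.

\section{Reflection, homogeneous systems and third-order equations}\label{background}

Reflection of a path $h$ at the level $-\ell$ produces the path $h(t)+\sup_{t'\le t}(-\ell-h(t'))^+$. This map is Lipschitz in $(h,\ell)$ in the uniform norm. Picard iteration and Gronwall's inequality therefore give the following standard fact.

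\begin{prop}\label{skor}
An ODE with a globally Lipschitz right-hand side, whose first coordinate is reflected at $-\ell$, has a unique solution. On bounded time intervals the solution is Lipschitz in the initial state, in $\ell$, and in additive perturbations of the integrated equation.
\end{prop}

\begin{prop}\label{homog}
Suppose that the right-hand side of an ODE is Lipschitz and positively homogeneous of degree one. If all solutions tend to $0$, then $\|u(t)\|\le Ce^{-c_0t}\|u(0)\|$ for all solutions.
\end{prop}

\begin{proof}
By compactness of the unit sphere, there is a finite set of positive times such that every solution has lost half of its norm at one of them. Iterate.
\end{proof}

The next fact describes how a zero of a solution moves with the initial data.

\begin{prop}\label{zeros}
Let $y'''+Ay''+By'+\eps y=0$, and put
\[
w=y''+Ay'+By,\qquad P(s)=\eps-Bs+As^2-s^3 .
\]
Consider the solution with $y(0)=0$, $y'(0)=1$, $w(0)=s$. Let $\tau$, of either sign, be a simple zero of $y$, and write $y'(\tau)=p$, $w(\tau)=\hat sp$. Let $H$ be the solution with $H(0)=H'(0)=0$, $H''(0)=1$. Then
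\begin{equation}\label{z1}
P(s)H(\tau)=(s-\hat s)p,\qquad p^3P(\hat s)=e^{-A\tau}P(s).
\end{equation}
If $P(s)\ne0$, then
\begin{equation}\label{z2}
\frac{d\tau}{ds}=\frac{\hat s-s}{P(s)},\qquad
\frac{d\log|p|}{ds}=(s+\hat s-A)\frac{\hat s-s}{P(s)},\qquad
\frac{d\hat s}{ds}=\frac{P(\hat s)}{P(s)} .
\end{equation}
\end{prop}

\begin{proof}
The functions $y,y',w$ are solutions, and $w'=-\eps y$. Comparing initial data gives
\begin{equation}\label{z3}
P(s)H=sy'-s(s-A)y-w .
\end{equation}
At $\tau$ this is the first identity in (\ref{z1}). The Wronskian of $y,y',w$ equals $P(s)$ at $0$ and $p^3P(\hat s)$ at $\tau$, so the second identity is Abel's formula.

Since $\partial_sy=H$, we have $d\tau/ds=-H(\tau)/p$. Next, $y''(\tau)=(\hat s-A)p$, so (\ref{z3}) gives $P(s)H'(\tau)=s(\hat s-s)p$. Substitution in $dp/ds=H'(\tau)+y''(\tau)\,d\tau/ds$ gives the second formula in (\ref{z2}). Finally, apply $\partial_t^2+A\partial_t+B$ to (\ref{z3}). Since $w'(\tau)=0$, this gives
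\[
P(s)\,\frac{d(\hat sp)}{ds}=p\,[\eps-B\hat s+s\hat s(A-s)].
\]
Together with the second formula, this is the third.
\end{proof}

\section{Model and algorithm}\label{model}

\subsection{Model}

The model is that of \cite{NS}. Customers arrive in a Poisson stream of rate $\Lambda$. Each pending invitation is accepted at rate $\beta>0$. A waiting customer and a waiting agent are matched at once, and their service ends at rate $\mu>0$. The agent then returns to the queue with probability $\alpha\in[0,1)$ and otherwise leaves. Each waiting customer abandons at rate $\delta\ge0$, and each waiting agent at rate $\theta\ge0$. All clocks are independent and exponential.

Let $X$ be the number of pending invitations, $Y$ the agent queue length minus the customer queue length, and $N$ the number of customers in the system. The number in service is $Z=N-Y^-$. (The third coordinate used in \cite{NS} is the number of agents, $N+Y$.)

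\subsection{Algorithm}

The stylized scheme has two parameters, the gain $\gamma>0$ and a rate $\eps>0$. Under it, $(X,Y,N)$ is a Markov chain with the following transitions.

\begin{center}
\begin{tabular}{lcccc}
event & rate & $\Delta X$ & $\Delta Y$ & $\Delta N$\\ \hline
customer arrival & $\Lambda$ & $\gamma$ & $-1$ & $1$\\
acceptance & $\beta X$ & $-\gamma$ & $1$ & $0$\\
service ends, agent returns & $\alpha\mu Z$ & $-\gamma$ & $1$ & $-1$\\
service ends, agent leaves & $(1-\alpha)\mu Z$ & $0$ & $0$ & $-1$\\
customer abandons & $\delta Y^-$ & $-\gamma$ & $1$ & $-1$\\
agent abandons & $\theta Y^+$ & $\gamma$ & $-1$ & $0$\\
correction & $\eps|Y|$ & $-\mathrm{sgn}\,Y$ & $0$ & $0$
\end{tabular}
\end{center}

A jump that would make $X$ negative sets it to $0$. As in \cite{NS}, $\gamma$ is an integer in the Markov chain. The results on the fluid equations hold for every real $\gamma>0$.

\section{Main results}\label{results}

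Let $\Lambda=\lambda r$ with $\lambda>0$ and $r\to\infty$, the other parameters being fixed. Put
\[
U^r=r^{-1}\Big(X^r-\frac{\lambda r(1-\alpha)}{\beta},\ Y^r,\ N^r-\frac{\lambda r}{\mu}\Big).
\]
By \cite[Theorem 1]{NS}, when the initial states converge, every fluid limit $u=(x,y,n)$ of $U^r$ is locally Lipschitz and satisfies
\begin{equation}\label{fluid}
\begin{cases}
x'=-\gamma y'-\eps y+L',\\
y'=\beta x+\alpha\mu n-(\alpha\mu-\delta)y^--\theta y^+,\\
n'=-\mu n+(\mu-\delta)y^- .
\end{cases}
\end{equation}
Here $x\ge-\lambda(1-\alpha)/\beta$. The reflection term $L'$ equals $(\gamma y'+\eps y)^+$ on this boundary and $0$ elsewhere. The \emph{free system} is (\ref{fluid}) on all of $\R^3$ with $L'\equiv0$. Following \cite{NS}, the fluid limit is \emph{locally stable} if all free solutions tend to $0$, and \emph{globally stable} if all reflected solutions do.

The linear regime for $y\ge0$ is always stable. By the Hurwitz criterion, the regime for $y\le0$ is stable if and only if
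\begin{equation}\label{hur}
\big(\beta\gamma+\delta+(1-\alpha)\mu\big)\big(\beta\eps+\beta\gamma\mu+(1-\alpha)\delta\mu\big)>\beta\eps\mu
\end{equation}
(see \cite[Lemmas 2 and 3]{NS}). If (\ref{hur}) fails, then $\alpha>0$, and we define a \emph{return map} $F$ on $\R_+^2$ as follows. For $(a,\nu)\neq0$, start the free system with $y=0$, $y'=-a$, $\alpha\mu n=\nu$. By Lemma \ref{neg} below, $y$ is negative for a finite time and then becomes positive. Let $F(a,\nu)$ be the value of $(-y',\alpha\mu n)$ at the next zero of $y$, or $(0,0)$ if there is no such zero. Put $F(0)=0$.

\begin{thm}\label{main}
For all positive $\lambda,\beta,\mu,\gamma,\eps$, all $\delta,\theta\ge0$ and all $\alpha\in[0,1)$, the following are equivalent.
\begin{itemize}
\item[(a)] The fluid limit is locally stable.
\item[(b)] There is $c_0>0$, and for each $R$ a constant $C_R$, such that every reflected solution of (\ref{fluid}) with $\|u(0)\|\le R$ satisfies $\|u(t)\|\le C_Re^{-c_0t}\|u(0)\|$ for $t\ge0$.
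\item[(c)] Either (\ref{hur}) holds, or it fails and no non-zero $(a,\nu)\in\R_+^2$ satisfies $F(a,\nu)\ge(a,\nu)$.
\end{itemize}
In particular, local stability implies global stability.
\end{thm}

\begin{cor}\label{explicit}
The fluid limit is locally and globally stable if (\ref{hur}) holds with $\ge$ in place of $>$. In particular, this is so whenever $\gamma\ge(\alpha\mu-\delta)/\beta$, for all $\eps>0$ and $\theta\ge0$.
\end{cor}

Both sufficient conditions of \cite[Theorem 2]{NS} imply $\gamma>(\alpha\mu-\delta)/\beta$. The next corollary shows that the stability region is strictly larger than the one in Corollary \ref{explicit}.

\begin{cor}\label{beyond}
Every parameter vector that gives equality in (\ref{hur}) has a neighborhood in which the fluid limit is locally and globally stable. Such neighborhoods contain parameters for which the regime $y\le0$ has eigenvalues with positive real part.
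\end{cor}

\begin{thm}\label{stoch}
Let $\gamma$ be a positive integer, and suppose that the fluid limit is locally stable. Then for all sufficiently large $r$ the chain $(X^r,Y^r,N^r)$ has a unique stationary distribution, and under it
\[
\E\min\{\|U^r\|,1\}\le C/\sqrt r .
\]
In particular, the stationary distributions of $\sqrt r\,U^r$, and hence of $Y^r/\sqrt r$, are tight as $r\to\infty$.
\end{thm}

\section{Proof of Theorem \ref{main}}\label{proof1}

\subsection{Normalization and first reductions}\label{reduce}

Measure time in units of $1/\mu$ and replace $x$ by $\beta x/\mu$. This gives (\ref{fluid}) with $\beta=\mu=1$, where $\gamma,\eps,\delta,\theta$ now stand for $\beta\gamma/\mu$, $\beta\eps/\mu^2$, $\delta/\mu$, $\theta/\mu$. Write the boundary as $x=-\ell$. By rescaling the state we may take $\ell=1$. The free system corresponds to $\ell=\infty$, and $\ell=0$ will be needed in Section \ref{proof2}. Put
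\begin{gather*}
w=x+\gamma y,\qquad \nu=\alpha n,\\
c=\gamma+\theta,\qquad d=\gamma+\delta-\alpha,\qquad k=\alpha(1-\delta)<1,\qquad \eta=d+k=\gamma+\delta(1-\alpha).
\end{gather*}
Thus $\gamma\le\eta<1+d$. The equations become
\begin{equation}\label{sys}
w'=-\eps y+L',\qquad y'=w+\nu-cy^++dy^-,\qquad \nu'=-\nu+ky^- .
\end{equation}
Eliminating $\nu$ gives
\begin{equation}\label{third}
w=y''+Ay'+By-L',\qquad
(A,B)=\begin{cases}(1+c,\ \eps+c),&y\ge0,\\ (1+d,\ \eps+\eta),&y<0.\end{cases}
\end{equation}
For a constant $m$ define
\begin{equation}\label{V}
V_m=(w-my)^2+m(y')^2+2\eps yy'+\big(\eps A+m(B-m)\big)y^2 .
\end{equation}
This function is locally Lipschitz along solutions, and equals $w^2+m(y')^2$ when $y=0$. By (\ref{sys}) and (\ref{third}),
\begin{equation}\label{dV}
\tfrac12V_m'=-(mA-\eps)(y')^2-\eps(B-m)y^2+\big(w+(\eps-m)y+my'\big)L' .
\end{equation}

Condition (\ref{hur}) reads $(1+d)(\eps+\eta)>\eps$. Suppose that it fails. Then $d<0$ and $k>0$. The polynomial $z^3+(1+d)z^2+(\eps+\eta)z+\eps$ equals $-k$ at $z=-1$ and is non-negative at $z=-(1+d)$. It therefore factors as $(z+\sigma)(z^2-2\kappa z+\Omega^2)$ with $1+d\le\sigma<1$ and $\Omega>0$. Comparing coefficients,
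\begin{equation}\label{coef}
1+d=\sigma-2\kappa,\qquad \eps=\sigma\Omega^2,\qquad \eta=(1-\sigma)\Omega^2-2\kappa\sigma .
\end{equation}
Since $0<\eta<1+d$, it follows that
\begin{equation}\label{par}
0\le2\kappa<\sigma,\qquad 2\kappa<\Omega,\qquad (1-\sigma)(\Omega^2+2\kappa)<\sigma .
\end{equation}
The roots are $-\sigma$ and $\kappa\pm i\omega$, where $\omega=\sqrt{\Omega^2-\kappa^2}$.

We now return to arbitrary parameters.

\begin{lem}\label{integ}
Let $\ell\in[0,\infty]$, $q=x-\theta y^+$ and $f=\nu-(\alpha-\delta)y^-$. Suppose that $n$ is bounded and $I_f=\int_0^\infty|f|<\infty$. Then $\sup_t(|x|+|y|)\le C(\|u(0)\|+I_f)$, and $q\to0$, $y^-\to0$. If $\ell+\theta>0$, then also $y\to0$. In particular, if $\ell>0$ and $\int_0^\infty y^-<\infty$, then $u\to0$.
\end{lem}

\begin{proof}
We have $y'=q+f$ and $q'=-(\gamma+\theta1_{\{y>0\}})(q+f)-\eps y+L'$. On the boundary, $q=-\ell-\theta y^+\le0$. Hence
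\[
(q^2+\eps y^2)'\le-2\gamma q^2+C|f|\sqrt{q^2+\eps y^2}.
\]
This gives the stated bound and $\int q^2<\infty$. The solution is bounded, hence Lipschitz, so $q$, $f$ and $y'$ tend to $0$.

Suppose that $y(t_j)\to y_*\ne0$ with $t_j\to\infty$. Then $y\to y_*$ uniformly on $[t_j,t_j+1]$, and $q'=-\eps y_*+L'+o(1)$ there. If $y_*<0$, this contradicts $q\to0$. If $y_*>0$ and $\ell+\theta>0$, then $L'=0$ on these intervals for large $j$, and we reach the same contradiction.

For the last assertion, if $y^-$ is integrable, then $n$ is integrable and tends to $0$.
\end{proof}

In the rest of this section $\ell\in\{1,\infty\}$. By Lemma \ref{integ}, convergence only needs to be proved for solutions with
\begin{equation}\label{inf}
\int_0^\infty y^-\,dt=\infty .
\end{equation}
For such a solution, \emph{$y$ takes both signs at arbitrarily large times}. Indeed, suppose that $y\le0$ eventually. Then $x\ge w\to\infty$, so $y$ eventually solves the linear equation of the regime $y\le0$. A solution of that equation which does not change sign decays exponentially: either (\ref{hur}) holds, or its component along the roots $\kappa\pm i\omega$ must vanish. This contradicts (\ref{inf}).

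An \emph{excursion} is the part of a solution between two consecutive zeros of $y$. \emph{There is no reflection during a negative excursion}, because if it starts at time $0$, then
\[
x(t)\ge x(0)+\gamma y^-(t)+\eps\int_0^ty^->x(0).
\]

\begin{lem}\label{kneg}
If $k\le0$, then every solution tends to $0$.
\end{lem}

\begin{proof}
Assume (\ref{inf}). Since $\nu'\le-\nu$, eventually $\nu<1/2$. From some time on, reflection therefore occurs only when $y\ge0$ and $y'=-1+\nu-\theta y<-1/2$. Take $m=\eps+\gamma$. Since $d\ge\eta>0$, both regimes have $A\ge1$ and $B\ge m$. Thus $V_m$ is positive definite in $(w,y,y')$. The last term of (\ref{dV}) is $(x+my')L'\le0$, so $V_m'\le-2\gamma(y')^2$.

It follows that the solution is bounded and $y'\to0$. Reflection then stops, and $w'=-\eps y$. As $w$ is bounded and $y'\to0$, we get $y\to0$. Then $n\to0$ and $x\to0$.
\end{proof}

From now on $k>0$. Under (\ref{inf}), $\nu$ eventually becomes and stays positive, and we consider only such times. Near a point where $y=y'=0$ we have $y''=-\nu+o(1)<0$. Hence the zeros of $y$ are isolated, and positive excursions begin and end with $y'\ne0$. Each positive excursion is preceded and followed by a negative one.

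At the start of a negative excursion we record the \emph{data} $(a,\nu)$, where $a=-y'\ge0$, and put
\[
W=a+\nu=-w=-x\le\ell .
\]
For one cycle, $(a_0,\nu_0)$ denotes the data at the start of the negative excursion, and $b,w_*,\nu_*$ denote the values of $y',w,\nu$ at its end. Thus
\begin{equation}\label{mid}
b=w_*+\nu_*,\qquad W_0+w_*=\eps\int y^- ,
\end{equation}
where the integral is over the excursion. The data at the end of the following \emph{free} positive excursion, if it ends, are $(a_1,\nu_1)$, and $W_1=a_1+\nu_1$.

\subsection{Positive excursions and the effect of reflection}

While $y>0$,
\begin{equation}\label{pos}
y''+cy'+\eps y=-\nu+L',\qquad \nu'=-\nu .
\end{equation}
On a free positive excursion, multiplying by $y'$ and integrating gives $a_1^2-b^2=-2c\int(y')^2-2\int\nu y$. Together with (\ref{dV}) for $m=\eps$, this shows that
\begin{equation}\label{loss}
a_1<b,\qquad W_1^2+ma_1^2<w_*^2+mb^2\quad\text{for all }m\ge\eps .
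\end{equation}
Also, if $y>0$ and $y'\ge0$, then $x'\le0$, and so $y''\le-\nu<0$, with or without reflection. Hence, once $y'\le0$ in a positive excursion, this remains true until the excursion ends.

Let $g''+cg'+\eps g=0$, $g(0)=0$, $g'(0)=1$. Put $G(t)=e^{ct}g(t)$ and $I(\tau)=\int_0^\tau e^{-t}G(t)\,dt$.

\begin{lem}\label{green}
Suppose that a free solution has $\nu(0)>0$ and $y>0$ on $(0,\tau)$. Then $g>0$ on $(0,\tau]$. If $y(\tau)=0$, put $a=-y'(\tau)$ and $W=a+\nu(\tau)$. Then $a>0$ and
\begin{align}
aG(\tau)&=y(0)+\nu(0)I(\tau),\label{g1}\\
aG'(\tau)-\nu(\tau)G(\tau)&=\nu(0)I(\tau)-y'(0),\label{g2}\\
WG'(\tau)-cWG(\tau)&=-w(0)-\eps\nu(0)I(\tau).\label{g3}
\end{align}
\end{lem}

\begin{proof}
By (\ref{pos}), for $t\le\tau$,
\[
e^{ct}(gy'-g'y)(t)+y(0)=-\nu(0)I(t).
\]
At a first zero of $g$ in $(0,\tau]$ the left side would be non-negative and the right side negative. So there is no such zero. Taking $t=\tau$ gives (\ref{g1}) and $a>0$. The same computation with $g'+cg$ in place of $g$ gives (\ref{g2}). Since $w''+cw'+\eps w=-\eps\nu$, the same computation with $w$ in place of $y$ gives (\ref{g3}).
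\end{proof}

\begin{lem}\label{push}
Suppose that a positive excursion of the reflected system, with $\nu>0$, ends with data $(\tilde a,\tilde\nu)$. Then the free excursion from the same initial state also ends, and $\tilde\nu\le\nu_1$. Moreover:
\begin{itemize}
\item[(i)] if $y'\le0$ whenever $L'>0$, then $\tilde a\le a_1$;
\item[(ii)] if $m\ge\eps$ and $my'\le1$ whenever $L'>0$, then $(\tilde a+\tilde\nu)^2+m\tilde a^2\le W_1^2+ma_1^2$.
\end{itemize}
\end{lem}

\begin{proof}
Let the excursion occupy $[0,\tilde T]$. For $t\in[0,\tilde T]$, let $y_t$ be the solution of (\ref{pos}) with the reflection switched off after time $t$:
\[
y_t(t')=y_0(t')+\int_0^tg(t'-t'')L'(t'')\,dt'',\qquad t'\ge t .
\]
If $y_t$ stayed positive forever, Lemma \ref{green} would give $g>0$ on $(0,\infty)$. Then $y(\tilde T)\ge y_t(\tilde T)>0$, which is false. So $y_t$ has a first positive zero $T(t)$, and this zero is simple. Let $\hat a(t),\hat\nu(t)$ be the data there, and put $\hat W=\hat a+\hat\nu$. These functions are Lipschitz, and they pass from $(a_1,\nu_1)$ to $(\tilde a,\tilde\nu)$.

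Write $\tau=T(t)-t$. Then $T'=g(\tau)L'/\hat a\ge0$, so $\hat\nu'=-\hat\nu T'\le0$. Since $y_t''(T)=c\hat a-\hat\nu$, we have $\hat a'=-g'(\tau)L'-(c\hat a-\hat\nu)T'$. Apply Lemma \ref{green} with initial time $t$. By (\ref{g2}),
\[
\hat a\hat a'=e^{-c\tau}\big(y'-\nu I(\tau)\big)L',\qquad \hat W'=-e^{-c\tau}G'(\tau)L',
\]
where the state variables are evaluated at time $t$. The first formula proves (i).

By (\ref{g1}), $c\hat WG(\tau)\ge\gamma y$. So (\ref{g3}) gives $\hat WG'(\tau)\ge-x-\eps\nu I(\tau)$, and
\[
\tfrac12(\hat W^2+m\hat a^2)'\le e^{-c\tau}\big(x+my'-(m-\eps)\nu I(\tau)\big)L' .
\]
Since $x=-1$ when $L'>0$, this proves (ii).
\end{proof}

\subsection{The case of two stable regimes}

In this subsection (\ref{hur}) holds and $k>0$. Put $m=\eps/\min\{1,1+d\}$. Then $m\ge\eps$, $m(1+d)\ge\eps$ and $m<\eps+\eta$. By (\ref{dV}), over a negative excursion,
\begin{equation}\label{hloss}
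w_*^2+mb^2\le W_0^2+ma_0^2-2\eps(\eps+\eta-m)\int y^2 .
\end{equation}

\begin{lem}\label{nubound}
$\nu_*\le(1+1/m)W_0$.
\end{lem}

\begin{proof}
The negative excursion is free, so we may scale it to have $W_0=1$. Put $M=1+w_*>0$ and $D=\nu_*-1$, so that $b=D+M$. Suppose that $D>1/m$. By (\ref{hloss}),
\[
2M(mD-1)+(1+m)M^2\le m(a_0^2-D^2).
\]
Hence $1/m<D<a_0\le1$ and $(1+m)M^2<m(a_0^2-D^2)$. Since $\nu'\le y^-$, (\ref{mid}) gives $\nu_*\le1-a_0+M/\eps$, that is, $M\ge\eps(a_0+D)$. Therefore
\[
(1+m)\eps^2<m\,\frac{a_0-D}{a_0+D}<m\,\frac{m-1}{m+1},
\]
which implies $\eps(1+m)<m$.

If $d\ge0$, this is impossible because $m=\eps$. If $d<0$, then $m<\eps+\eta<\eps+1+d=\eps(1+m)/m<1$, which contradicts $1/m<1$.
\end{proof}

\begin{lem}\label{hcase}
If (\ref{hur}) holds, then every solution tends to $0$.
\end{lem}

\begin{proof}
By Lemmas \ref{integ} and \ref{kneg}, it suffices to exclude (\ref{inf}) when $k>0$. If reflection occurs in a cycle, then $W_0\le1$. So Lemma \ref{nubound} gives $y'=-1+\nu-\theta y\le1/m$ on the boundary. By Lemma \ref{push}(ii) and (\ref{loss}), $w^2+m(y')^2$ is no larger at the end of a positive excursion than at its start.

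On a negative excursion, $y^-=a_0H'+W_0H$, where $H$ is the function of Proposition \ref{zeros} for that regime. Both $H$ and $H'$ are positive on a fixed interval $(0,t_0]$, so $\int y^2\ge c_0W_0^2$. By (\ref{hloss}), the values of $W^2+ma^2$ at the starts of successive negative excursions decay geometrically. By (\ref{mid}) and (\ref{hloss}), $y^-$ is then integrable.
\end{proof}

\subsection{The case of an unstable regime: reflection occurs after the peak}

In this subsection and the next, (\ref{hur}) fails, and we use (\ref{coef}) and (\ref{par}). All solutions are free and start from non-zero data $(a_0,\nu_0)\in\R_+^2$.

\begin{lem}\label{neg}
The negative excursion has length $T_-\in(\pi/\omega,2\pi/\omega)$ and ends with $b>0$. With $\Theta=e^{\sigma T_-}$,
\[
W_0-\sigma a_0=\Theta(\sigma b-w_*).
\]
\end{lem}

\begin{proof}
In the regime $y\le0$, the function $\xi=-(y''-2\kappa y'+\Omega^2y)$ satisfies $\xi'=-\sigma\xi$. At zeros of $y$ it equals $\sigma y'-w$, so $\xi(0)=W_0-\sigma a_0>0$. The function $h=-e^{-\kappa t}y$ satisfies
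\[
h''+\omega^2h=\xi(0)e^{-(\sigma+\kappa)t},\qquad h(0)=0,\quad h'(0)=a_0 .
\]
The forcing is positive and strictly decreasing. By variation of constants, the solution of this equation is positive on $(0,\pi/\omega]$ and negative at $2\pi/\omega$. At its first positive zero,
\[
h'(T_-)\sin\omega T_-=\xi(0)\int_0^{T_-}e^{-(\sigma+\kappa)t}\sin\omega t\,dt>0 .
\]
So $b>0$. The last claim is $\xi(0)=\Theta\xi(T_-)$.
\end{proof}

By homogeneity we normalize $b=1$, and write $s=w_*$. Then
\begin{equation}\label{xi}
s<\sigma,\qquad \nu_*=1-s,\qquad W_0=\sigma a_0+\Theta(\sigma-s).
\end{equation}

\begin{lem}\label{late}
In the positive excursion that follows, $x>-W_0$ as long as $y'\ge0$.
\end{lem}

\begin{proof}
Put $E=e^{\pi\kappa/\omega}$, $p=\sigma/(1-\sigma)$, $j=2\kappa/\Omega\in[0,1)$ and $\zeta=\Omega/p$. By (\ref{coef}), $\eta=\sigma\Omega(\zeta-j)$, so $\zeta>j$. By (\ref{par}), $\Omega\zeta<1-j\zeta$. Consequently
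\begin{equation}\label{jb}
\gamma\le\eta\le\sigma(1-j\zeta)(1-j/\zeta)\le\sigma(1-j)^2,\qquad
\eps\le\sigma p(1-j^2),\qquad E\le e^{2j}.
\end{equation}
The last bound holds because $\pi\kappa/\omega=\pi j/\sqrt{4-j^2}$.

Run backwards from the end of the negative excursion, $y^-$ is a function $\check y$ with
\[
\check y''+2\kappa\check y'+\Omega^2\check y>0,\qquad \check y(0)=0,\quad\check y'(0)=1 .
\]
So $\check y(t)\ge e^{-\kappa t}\sin(\omega t)/\omega$ on $[0,\pi/\omega]$. Integrating and using (\ref{mid}), we get
\begin{equation}\label{area}
W_0+s\ge\sigma(1+1/E).
\end{equation}

Now measure time from the start of the positive excursion. Suppose that $y'\ge0$ on $[0,t]$ and $x(t)\le-W_0$. Then $\nu(t)=y'(t)-x(t)+\theta y(t)\ge W_0$. By (\ref{area}),
\[
\big[(1-\sigma)+(\sigma-s)\big]e^{-t}\ge\sigma/E+(\sigma-s),
\]
and hence $\sigma\le p\le Ee^{-t}$.

For $t'\le t$ we have $y''(t')\le-\nu(t')\le-(1-\sigma)e^{-t'}$. Thus $y'(t')\le\sigma+(1-\sigma)e^{-t'}\le1$. It follows that
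\[
y(t)\le1+\sigma(t-1)\le1+Ee^{-2},\qquad
p\int_0^ty\le\tfrac12Et^2e^{-t}\le2Ee^{-2}.
\]
Since $s-x(t)=\gamma y(t)+\eps\int_0^ty$, (\ref{jb}) gives
\[
\frac{s-x(t)}{\sigma}\le(1-j)^2(1+Ee^{-2})+2(1-j^2)Ee^{-2}.
\]
As $(1-j)^2\le e^{-2j}\le1/E$, the first term is at most $1/E+e^{-2}$. The second is at most $4(1-j)e^{-2(1-j)}\le2/e$. Since $e^{-2}+2/e<1$, (\ref{area}) gives $x(t)>-W_0$, a contradiction.
\end{proof}

\subsection{The case of an unstable regime: the return map}

Put $\rho_i=\nu_i/a_i$ and $s_i=1+\rho_i$ for $i=0,1$. The direction of the initial data is $\rho_0\in[0,\infty]$. The polynomials of Proposition \ref{zeros} for the two regimes are
\begin{align*}
P_+(s)&=(1-s)(s^2-cs+\eps),\\
P_-(s)&=(1-s)(s^2-ds+\eps)-ks=(\sigma-s)(s^2+2\kappa s+\Omega^2).
\end{align*}
We apply that proposition at the zero between the two excursions, backwards with $P_-$ and forwards with $P_+$.

Since $s<\sigma<s_0$, we have $ds_0/ds=P_-(s_0)/P_-(s)<0$. Thus $s$ is a continuous, strictly decreasing function of $\rho_0\in[0,\infty]$.

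On the positive excursion,
\begin{equation}\label{yH}
y=g-\nu_*H=H'+sH,\qquad H(t)=\int_0^te^{-(t-t')}g(t')\,dt',
\end{equation}
and $H$ is the function of Proposition \ref{zeros} for this regime. Let $\mathcal D$ be the set of $\rho_0$ for which the excursion has finite length $T_+$. By Lemma \ref{green}, $H>0$ on $(0,T_+]$ and the zero at $T_+$ is simple. Hence $\mathcal D$ is either empty or a relatively open interval of $[0,\infty]$ containing $\infty$. As $\rho_0$ approaches an endpoint not in $\mathcal D$, we have $T_+\to\infty$. Then $(a_1,\nu_1)\to0$, because the positive regime is stable. So $F$ is continuous.

On $\mathcal D$, (\ref{z1}) gives $P_+(s)>0>P_+(s_1)$. By (\ref{z2}), \emph{$\rho_1$ is an increasing function of $\rho_0$}, with values in $(0,\infty)$.

For finite $\rho_0\in\mathcal D$ define
\[
S_-=\frac{s_0-s}{P_-(s)},\quad S_+=\frac{s_1-s}{P_+(s)}=\frac{H(T_+)}{a_1},\quad
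\varphi_-=s+s_0-1-d,\quad \varphi_+=s+s_1-1-c .
\]
Both $S_-$ and $S_+$ are positive. By (\ref{z2}),
\begin{align}
\frac{d}{ds}\log\frac{a_1}{a_0}&=\varphi_+S_+-\varphi_-S_-,\label{da}\\
\frac{d}{ds}\log\frac{\nu_1}{\nu_0}&=\Big(1+\frac{k}{\rho_0\nu_*}\Big)S_--S_+\qquad(\rho_0>0).\label{dn}
\end{align}
To obtain (\ref{dn}), differentiate $\nu_1=(1-s)e^{-T_+}$ and $\nu_0=(s_0-1)a_0$, and use the identity
\[
\frac{P_-(s_0)}{1-s_0}-\frac{P_-(s)}{1-s}=(s_0-s)\Big(s_0+s-d+\frac{k}{\rho_0\nu_*}\Big).
\]

We need the signs of (\ref{da}) and (\ref{dn}) only where $a_1\ge a_0$. Put $z=\sigma/\Omega$. By Lemma \ref{neg} and (\ref{par}),
\begin{equation}\label{theta}
\Theta>e^{\pi z},\qquad z>\sqrt{\sigma(1-\sigma)}\ge\min\{\sigma,1-\sigma\}.
\end{equation}

\begin{lem}\label{spos}
If $\rho_0\in\mathcal D$, $a_1\ge a_0$ and $\nu_1\ge\nu_0$, then $s>0$.
\end{lem}

\begin{proof}
Suppose that $s\le0$. By (\ref{xi}) and (\ref{loss}),
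\[
\Theta^2(\sigma+|s|)^2\le W_0^2\le W_1^2\le s^2+\eps .
\]
So $\Theta^2\sigma^2\le\eps<\sigma^2/(1-\sigma)$, that is, $\Theta^2(1-\sigma)<1$. For $\sigma\le1/2$ this is impossible, since (\ref{theta}) gives $\Theta^2>1+2\pi\sigma$.

Next,
\[
\Theta(\sigma+|s|)-(1-\sigma)a_0=\nu_0\le\nu_1<1+|s|,
\]
and $a_0\le a_1<1$. So $\Theta<(2-\sigma)/\sigma$. For $\sigma\ge1/2$ this gives $\log\Theta<2\,\mathrm{artanh}(1-\sigma)\le\frac83(1-\sigma)$, which again contradicts (\ref{theta}).
\end{proof}

\begin{lem}\label{signs}
Let $\rho_0\in\mathcal D$ and $a_1\ge a_0>0$. Then $\varphi_+S_+<\varphi_-S_-$. If also $s\ge0$, then $S_+<S_-$.
\end{lem}

\begin{proof}
\emph{Step 1: bounds on $\varphi_\pm$.} Put $J=\Theta/a_0$. Since $a_0\le a_1<1$, we have $J>\Theta>1$. By (\ref{xi}), $s_0-\sigma=J(\sigma-s)$. Therefore
\begin{equation}\label{Sm}
S_-=\frac{1+J}{s^2+2\kappa s+\Omega^2},\qquad
\varphi_-=s_0+2\kappa-(\sigma-s)\ge1-\frac{1-\sigma}{\Theta}>0 .
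\end{equation}

We claim that $\varphi_+<1$. For real $v$ put
\[
R(v)=\frac{e^{vT_+}g(T_+)}{\int_0^{T_+}e^{vt}g(t)\,dt}
=v+\frac{\int_0^{T_+}e^{vt}g'(t)\,dt}{\int_0^{T_+}e^{vt}g(t)\,dt}.
\]
By (\ref{yH}) and (\ref{g1}), $\nu_*=R(1)$ and $\rho_1=R(c-1)$. So $\varphi_+=1-c+R(c-1)-R(1)$. The first expression for $R$ shows that it is increasing, and hence $\varphi_+\le1-c$ if $c\le2$. The second shows that $R(v)-v$ is the mean of $g'/g$ under the weight $e^{vt}g$. This mean decreases in $v$, because $(g'/g)'=-e^{-ct}/g^2<0$. Hence $\varphi_+\le-1$ if $c>2$.

\emph{Step 2: the case $s\ge0$.} It is enough to prove
\begin{equation}\label{goal}
Q:=\min\{1,\varphi_-\}\,S_-/S_+>1 .
\end{equation}
We bound $H(T_+)$ in two ways. With $h=\eps\int_0^tH-1$ we have $H'+cH+h=-e^{-t}$. So $h^2+\eps H^2$ decreases from the value $1$ on $[0,T_+]$, and $H(T_+)\le\eps^{-1/2}$. Also, by (\ref{yH}) and $s\ge0$,
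\[
\eps H(T_+)\le\eps\int_0^{T_+}y=s+a_1+\nu_1\le1+a_1 .
\]
Since $a_1\ge a_0$, these bounds give $S_+\le\min\{\eps^{-1/2},(1+a_0)/\eps\}/a_0$.

The denominator in (\ref{Sm}) is at most $\Omega^2(1+2z^2)$. Moreover $\eps/\Omega^2=\sigma$, $\sqrt\eps/\Omega^2>\sqrt{1-\sigma}$ and $a_0<1$. Hence
\[
\frac{S_-}{S_+}\ge\frac{\max\{\Theta\sqrt{1-\sigma},\ \sigma(1+\Theta)/2\}}{1+2z^2},\qquad
\min\{1,\varphi_-\}\ge\max\Big\{1-\sigma,\ 1-\frac{1-\sigma}{\Theta}\Big\}.
\]
The function $e^{\pi z}/(1+2z^2)$ is increasing. We use (\ref{theta}) in three ranges of $\sigma$.
\begin{itemize}
\item If $\sigma\le1/2$, then $z>\sigma$, so $\log Q>\pi\sigma-2\sigma^2+\frac32\log(1-\sigma)$. The right side is concave, zero at $\sigma=0$, and positive at $\sigma=1/2$.
\item If $1/2\le\sigma\le4/5$, then $z>2/5$ and $\Theta>e^{2\pi/5}>3.5$. So $Q>\frac67\cdot\frac{3.5}{1.32}\cdot\frac1{\sqrt5}>1$.
\item If $\sigma\ge4/5$, then $z>2(1-\sigma)$, so $\sigma^2>1-z$. Therefore
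\[
(1+2z^2)Q\ge\sigma^2+\tfrac12\sigma(\Theta-1)>1-z+\tfrac25(e^{\pi z}-1)\ge1+\tfrac14z+1.9z^2+2z^3 .
\]
This exceeds $1+2z^2$, because $z/4+2z^3\ge\sqrt2\,z^2$.
\end{itemize}
This proves (\ref{goal}).

\emph{Step 3: the case $s<0$.} We may assume that $\varphi_+>0$. By Lemma \ref{spos}, $\nu_1<\nu_0$, so $s_1<s_0$. Hence $S_-/S_+>P_+(s)/P_-(s)$. Also $\varphi_--\varphi_+>|d|$, and so $\varphi_-/\varphi_+>1+|d|$. It remains to show that $P_-(s)\le(1+|d|)P_+(s)$. We have
\[
P_+(s)\ge(1+|s|)(s^2+\eps),\qquad P_-(s)=(1+|s|)(s^2+\eps)+\eta|s|-|d|s^2 .
\]
The failure of (\ref{hur}) means that $\eta\le|d|(\eps+\eta)$. In particular $\eta^2<\eta(1+d)\le\eps|d|<\eps$. Therefore
\[
\eta|s|-|d|s^2\le|d|\big(\eps|s|+\sqrt\eps\,|s|-s^2\big)\le|d|\eps(1+|s|),
\]
which gives the required inequality.
\end{proof}

\begin{lem}\label{dich}
\begin{itemize}
\item[(i)] If $F(a,\nu)\ge(a,\nu)$ for some non-zero $(a,\nu)\in\R_+^2$, then $F$ multiplies some non-zero vector of $\R_+^2$ by a factor of at least $1$.
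\item[(ii)] Otherwise there are $\rho^*>0$ and $\vartheta<1$ such that $\Psi(a,\nu)=\max\{\rho^*a,\nu\}$ satisfies $\Psi\circ F\le\vartheta\Psi$ on $\R_+^2$.
\end{itemize}
\end{lem}

\begin{proof}
If $\mathcal D$ is empty, then $F=0$ and there is nothing to prove. Otherwise the set $\mathcal A=\{\rho_0\in\mathcal D:a_1\ge a_0\}$ is closed and contains a neighborhood of $\infty$. By (\ref{da}) and Lemma \ref{signs}, $a_1/a_0$ has a positive derivative in $\rho_0$ at each finite point of $\mathcal A$. Hence $\mathcal A=[\rho_a,\infty]$ for some finite $\rho_a$. If $\rho_a>0$, then $a_1=a_0$ at $\rho_a$.

(i) The set $\mathcal G=\{\rho_0\in\mathcal A:\nu_1\ge\nu_0\}$ is closed and non-empty. By Lemma \ref{spos} it lies in $\mathcal A\cap\{s>0\}$, which is an interval with left endpoint $\rho_a$. On this interval $\nu_1/\nu_0$ decreases in $\rho_0$, by (\ref{dn}) and Lemma \ref{signs}. So $\mathcal G=[\rho_a,\rho_\nu]$ for some $\rho_\nu\le\infty$.

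At $\rho_a$, either $\rho_0=0$ or $a_1=a_0$, and so $\rho_1\ge\rho_0$. At $\rho_\nu$, either $\rho_0=\infty$ or $\nu_1=\nu_0$, and so $\rho_1\le\rho_0$. By continuity, $\rho_1=\rho_0$ at some point of $\mathcal G$. This is the required direction.

(ii) Now $\nu_1<\nu_0$ throughout $\mathcal A$. Let $\rho^*$ be the value of $\rho_1$ at $\rho_a$. If $\rho_0\ge\rho_a$, then $\rho_1\ge\rho^*$, and $\Psi(a_1,\nu_1)=\nu_1<\nu_0$. If $\rho_0\in\mathcal D$ and $\rho_0<\rho_a$, then $\rho_1\le\rho^*$, and $\Psi(a_1,\nu_1)=\rho^*a_1<\rho^*a_0$. Outside $\mathcal D$ we have $F=0$. Thus $\Psi\circ F<\Psi$ away from the origin. Continuity, homogeneity and compactness give $\vartheta$.
\end{proof}

\medskip\noindent\emph{Conclusion of the proof of Theorem \ref{main}.}
Under (b), small solutions never meet the boundary, so (a) follows by homogeneity. If (c) fails, Lemma \ref{dich}(i) gives a free solution that does not tend to $0$. So (a) implies (c).

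Assume (c). We claim that all solutions tend to $0$, for both $\ell=1$ and $\ell=\infty$. If (\ref{hur}) holds, this is Lemma \ref{hcase}. Otherwise consider a solution satisfying (\ref{inf}). By Section \ref{reduce} and Lemma \ref{neg}, it eventually consists of alternating negative and positive excursions.

Each cycle has $W_0\le\ell$ and is free until it first meets the boundary. By Lemma \ref{late} this can happen only after the peak of $y$, and from then on $y'\le0$. Lemma \ref{push}(i) shows that the data of the next cycle are at most $F(a_0,\nu_0)$. Since $\Psi$ is non-decreasing in both arguments, Lemma \ref{dich}(ii) implies that the data decay geometrically. Negative excursions have length at most $2\pi/\omega$, so $y^-$ is integrable. This contradicts (\ref{inf}), and the claim follows from Lemma \ref{integ}.

By Proposition \ref{homog}, the free system is exponentially stable. So there is an open ball around $0$ from which reflected solutions never meet the boundary and decay exponentially. Every reflected solution enters this ball. By Proposition \ref{skor} and compactness, the entrance times are bounded over $\|u(0)\|\le R$, and until entrance $\|u(t)\|\le C_R\|u(0)\|$. This proves (b). \qed

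\medskip\noindent\emph{Proof of Corollaries \ref{explicit} and \ref{beyond}.}
Suppose that equality holds in (\ref{hur}), and take $m=\eps/(1+d)=\eps+\eta$. By (\ref{dV}), $V_m$ is constant on negative excursions. By (\ref{loss}), $F$ then strictly decreases $(a+\nu)^2+ma^2$, so (c) holds. Also, $\beta\gamma+\delta\ge\alpha\mu$ implies (\ref{hur}). This proves Corollary \ref{explicit}.

Local stability is an open condition on the parameters. Indeed, by Proposition \ref{homog} it is equivalent to the existence of a time $T$ at which all free solutions starting on the unit sphere have norm less than $1$. Starting from equality in (\ref{hur}) and decreasing $\gamma$ gives $\kappa>0$. Equality is attained, for example, at some $\gamma>0$ whenever $\delta=0<\alpha$. \qed

\section{Proof of Theorem \ref{stoch}}\label{proof2}

We return to the original units and assume $r\ge1$. The chain does not explode, since its jumps are bounded and its rates grow at most linearly.

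The state $(X,Y,N)=(0,1,0)$ is accessible from every state. If $Y\ge1$, arrivals bring $Y$ to $1$. If $Y\le0$, an arrival followed by corrections makes $X$ as large as we wish, and acceptances then bring $Y$ to $1$. From there, services without return bring $N$ to $0$, and corrections bring $X$ to $0$. So there is at most one stationary distribution.

Let $\Phi_t$ be the flow of the reflected system (\ref{fluid}). The process $U^r$ solves the integrated form of (\ref{fluid}), with reflection, perturbed by a martingale. Its jumps are $O(1/r)$ and occur at rate at most $Cr(1+\|U^r\|)$. By Gronwall's inequality, $\E_u\|U^r(t)\|\le C_T(1+\|u\|)$ for $t\le T$. Doob's inequality and Proposition \ref{skor} now give
\begin{equation}\label{approx}
\E_u\sup_{t\le T}\|U^r(t)-\Phi_t(u)\|\le C_T\sqrt{(1+\|u\|)/r}.
\end{equation}

We use the norm $\mathcal V(u)=|y|+C_0(|x|+|n|)$, where $C_0\ge1$ is chosen in the next lemma. Let
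\[
\mathcal C=\{x\ge0,\ n\ge y^-\}\ \text{ if }\theta>0,\qquad
\mathcal C=\{x\ge0,\ n\ge y^-,\ y\le0\}\ \text{ if }\theta=0 .
\]

\begin{lem}\label{far}
There is $C_0\geq1$ with the following property. For every $D$ there are $K$ and a finite set of times $T\ge1$, independent of $r$, such that each state $u$ with $\|u\|\ge K$ and $\mathrm{dist}(u,\mathcal C)\le D$ satisfies $\E_u\mathcal V(U^r(T))\le\mathcal V(u)-1$ for one of these times.
\end{lem}

\begin{proof}
Let $\Phi^0_t$ be the flow of (\ref{fluid}) with the boundary moved to $x=0$. It is positively homogeneous. Start it from $u\in\mathcal C$, and use for the moment the units of Section \ref{reduce}.

The function $z=n-y^-$ satisfies $z'=-z$ when $y\ge0$, and $z'=x-(1-\alpha)z$ when $y<0$. So it stays non-negative. Since $n'=-z-\delta y^-$, both $z$ and $f=\alpha z+\delta y^-$ have integral at most $n(0)$. Lemma \ref{integ} applies with $\ell=0$. It gives $\sup_t|y|\le C_1\|u\|$ for a constant $C_1$, and $x\to0$, $y^-\to0$. If $\theta>0$, then also $y\to0$. As $z$ is Lipschitz and integrable, $n\to0$.

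Take $C_0=4C_1+1$. If $\theta=0$, then $|y|\le n$ on $\mathcal C$, so $\mathcal V(u)\ge C_0\|u\|/2$. In both cases, for $u\in\mathcal C\setminus\{0\}$,
\[
\limsup_{t\to\infty}\mathcal V(\Phi^0_t(u))<\mathcal V(u)/2 .
\]
By compactness and homogeneity, there is a finite set of times $T\ge1$ such that each $u\in\mathcal C$ has $\mathcal V(\Phi^0_T(u))\le\mathcal V(u)/2$ for one of them. If $\mathrm{dist}(u,\mathcal C)\le D$, Proposition \ref{skor} and (\ref{approx}) give, for one of these times,
\[
\E_u\mathcal V(U^r(T))\le\tfrac12\mathcal V(u)+C\big(1+D+\sqrt{\|u\|}\big).
\]
The lemma follows on taking $K$ large.
\end{proof}

When agents never abandon, a long agent queue drains only at a bounded speed. This needs a separate argument.

\begin{lem}\label{queue}
Let $\theta=0$. There are $M,K_1\ge1$ such that, for all large $r$ and all states $u$ with $y\ge K_1$, the time $\tau$ of the $\lceil Mr\rceil$-th arrival satisfies $\E_u\mathcal V(U^r(\tau))\le\mathcal V(u)-1$.
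\end{lem}

\begin{proof}
Put $\chi_0=(1-\alpha)/(4\gamma)$ and $\Xi=Y+\alpha N+\chi(X)+\psi(N)$, where
\[
\chi(X)=\chi_0X+(C_0-\chi_0)(X-\gamma)^+,\qquad
\psi(N)=(C_0-\alpha)\sqrt{(N-\Lambda/\mu)^2+r^2}.
\]
On $\{Y\ge0\}$ we have $\Xi\ge0$ and $|\Xi/r-\mathcal V(U^r)|\le D_0$ for a constant $D_0$. We estimate the drift of $\Xi$ when $Y\ge1$, so that $Z=N$.
\begin{itemize}
\item Arrivals and services together contribute $-(1-\alpha)\Lambda$ to the drift of $Y+\alpha N$. Services do not increase $\chi(X)$.
\item $N$ has birth rate $\Lambda$ and death rate $\mu N$. In Taylor's formula for the drift of $\psi(N)$, the first-order term $(\Lambda-\mu N)\psi'(N)$ is non-positive, and the remainder is at most $C$.
\item An acceptance does not increase $Y+\chi(X)$ if $X>\gamma$. So acceptances contribute at most $\beta\gamma$.
\item If $X=0$, arrivals contribute $(1-\alpha)\Lambda/4$ to the drift of $\chi(X)$. If $X\ge1$, arrivals and corrections contribute at most $C_0\gamma\Lambda-\eps\chi_0Y$.
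\end{itemize}
Put $K'=C_0\gamma\lambda/(\eps\chi_0)$. For large $r$, the drift of $\Xi$ is at most $-(1-\alpha)\Lambda/2$ on $\{Y\ge K'r\}$.

Only arrivals decrease $Y$. So if $K_1=K'+M+1$, the chain stays in that set until $\tau$. Dynkin's formula, with localization and Fatou's lemma, gives
\[
\E_u\mathcal V(U^r(\tau))\le\mathcal V(u)+2D_0-(1-\alpha)M/2 .
\]
Choose $M$ large.
\end{proof}

\noindent\emph{Conclusion of the proof of Theorem \ref{stoch}.}
We assign a stopping time $\tau(u)$ to each state. If $\theta=0$ and $y\ge K_1$, use Lemma \ref{queue}. All other states lie within a fixed distance of $\mathcal C$. For those with $\|u\|\ge K$, use Lemma \ref{far}, where we may take $K\ge1$.

For the remaining states, Theorem \ref{main}(b) gives a single time $T\ge1$ such that $\mathcal V(\Phi_T(u))\le\mathcal V(u)/2$, and it gives $\|\Phi_t(u)\|\le C\|u\|$ for all $t$. Take $\tau(u)=T$ and apply (\ref{approx}).

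Put $\phi(u)=\min\{\|u\|,1\}$. Since $\E_u\tau(u)\le C$, in all three cases
\[
\E_u\mathcal V\big(U^r(\tau(u))\big)\le\mathcal V(u)-\tfrac12\phi(u)+\frac C{\sqrt r},\qquad
\E_u\int_0^{\tau(u)}\phi(U^r)\,dt\le C\Big(\phi(u)+\frac1{\sqrt r}\Big).
\]
Start the chain from $(X,Y,N)=(0,1,0)$ and apply these stopping rules successively. Let $\tau_J$ be the total time after $J$ steps. Summing the inequalities gives
\begin{equation}\label{sum}
\E\int_0^{\tau_J}\phi(U^r)\,dt\le C\big(\mathcal V(U^r(0))+J/\sqrt r\big).
\end{equation}
Each step lasts at least one unit of time or contains at least $r$ arrivals. By the law of large numbers, $\liminf_J\tau_J/J\ge1/(1+\lambda)$ almost surely.

The chain is irreducible on the set of states it can reach. So the time average of $\phi(U^r)$ converges almost surely to a constant $\bar\phi$. If the chain is positive recurrent, $\bar\phi$ is the stationary mean of $\phi$. Otherwise $\bar\phi=1$, since $\phi=1$ outside a finite set. Fatou's lemma and (\ref{sum}) give $\bar\phi\le C/\sqrt r$. For large $r$ this is less than $1$. Hence the chain is positive recurrent on this set, and the stated bound holds. Tightness follows from Markov's inequality. \qed

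\section{Discussion and further work}\label{discussion}

For the stylized scheme, stability can be decided without regard to the constraint that the number of pending invitations is non-negative. Stability of the free system already gives global fluid stability and, for an integer gain, diffusion-scale tightness in steady state.

Several questions are not addressed here. When local stability fails, we have not described the long-run behavior of the reflected system, and it would be interesting to know whether it has a unique attracting cycle. Theorem \ref{stoch} gives tightness but does not identify the limit of the stationary distributions. Finally, the proof of Theorem \ref{main} uses the three-dimensional structure throughout. It does not cover non-exponential distributions, or the actual scheme of \cite{patent}, in which invitations cannot be withdrawn.

\end{document}
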